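# Adversarial Training Can Reverse a Benignly Overfitting Linear Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

On sub-Gaussian mixtures, an over-parameterized linear classifier can fit noisy labels and still have nearly optimal risk. Chen, Cao and Gu gave a bound of this kind for $\ell_p$ adversarial training, in which the attack subtracts a multiple of $\epsilon\|\mu\|_q$ from the signal $\|\mu\|_2^2$, even on unperturbed test data. We ask whether this subtraction really occurs, and whether it can change the sign of the classifier. To answer, we compute the test margin to leading order for every $p\in[1,\infty]$. The subtraction is absent when $p=2$, when the feature noise is symmetric, or when the observed classes have exactly equal sizes. With skewed noise it is present and can exceed the signal. Adversarial training then fits every training example robustly and misclassifies almost every test example, on data for which standard training is asymptotically perfect. This happens with probability tending to $1/2$ under random sampling, and it can be triggered by one flipped label. We determine the thresholds for this reversal.

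## 1 Introduction

Benign overfitting is well understood for mixtures $\mathbf x=\tilde y\mu+\boldsymbol\xi$ in $\mathbb R^d$. When $d$ is large, the maximum margin classifier fits $n$ labels, a fraction $\eta$ of them wrong, and its risk can still approach $\eta$ (Chatterji and Long, 2021). The shape of the noise distribution hardly matters (Hashimoto et al., 2025).

Chen, Cao and Gu (2021) extended this theory to adversarial training with $\ell_p$ perturbations of radius $\epsilon$. With $1/p+1/q=1$, their bound on the standard risk of the limiting classifier is
$$\eta+\exp\bigg(-C'\Big(\frac{\|\mu\|_2^2-4\epsilon\|\mu\|_q}{(C''+\epsilon)\sqrt d}\Big)^2\bigg).$$
They assume $\|\mu\|_2^2\ge C\epsilon\|\mu\|_q$, which keeps the numerator positive. The training set can be robustly separable at far larger radii, and there the numerator is negative. This suggests a question.

*Is the subtracted term real? Can adversarial training make a classifier point the wrong way when standard training on the same data succeeds?*

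It can. Let $w$ be the limiting unit vector, let $\xi$ be a noise coordinate, and let $k$ be the number of positive training labels minus the number of negative ones. For skewed noise and small $\ell_\infty$ perturbations, our main theorem reads
$$\mu^\top w\approx\sqrt{\frac nd}\bigg((1-2\eta)\|\mu\|_2^2+\frac{\mathbb E\xi^3}{3\sqrt{2\pi}}\cdot\frac{k}{n^{3/2}}\cdot\epsilon\sum_{j=1}^d\mu_j\bigg).$$
The reason is that $w$ applies an odd nonlinear function to each coordinate of a weighted sample mean. When $k\ne0$, the noise in that mean is slightly skewed, so every weight acquires the same small bias. The $d$ biases add up.

Our contributions are as follows.

- We find the test margin and error of $w$ to leading order, with no assumption relating $\epsilon\|\mu\|_q$ to $\|\mu\|_2^2$.
- We locate the thresholds for reversal. For skewed noise and $\mu$ proportional to the all-ones vector, the critical size of $\epsilon\|\mu\|_q/\|\mu\|_2^2$ is $n$ under symmetric label flips and $\sqrt n$ under one-sided flips. Beyond $n^{3/2}$, one label can move the clean error from $o(1)$ to $1-o(1)$.
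- For $p>2$ we obtain a dichotomy among sub-Gaussian laws with bounded density. Symmetric noise does not produce reversal, and every asymmetric law does for suitable $\mu$ and $\epsilon$.
- For $p>2$ we show that reversal occurs after polynomially many gradient steps. For the all-ones direction, it is present once the training loss has halved.

**Notation.** We write $\|\cdot\|_r$ for the $\ell_r$ norm and $\mathbf 1$ for the all-ones vector. For random variables, $|X|_r$ is the $L^r$ norm and $\langle X,Y\rangle=\mathbb EXY$. A vector in $\mathbb R^d$ is also viewed as a random variable on the uniform space $\{1,\dots,d\}$, so that $|v|_r=d^{-1/r}\|v\|_r$. The variable $G$ is standard normal, $\Phi$ is its distribution function, and $\mathrm{He}_\ell$ is the monic Hermite polynomial of degree $\ell$. Finally, $x^{\langle a\rangle}=\operatorname{sign}(x)|x|^a$ and $\operatorname{clip}_\tau(x)=\operatorname{sign}(x)\min\{|x|,\tau\}$.

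## 2 Related Work

**Adversarial Training.** Adversarial training can cost standard accuracy (Tsipras et al., 2019; Raghunathan et al., 2019; Min et al., 2021) and even robust accuracy (Clarysse et al., 2023). For Gaussian mixtures, the optimal robust classifier is obtained by subtracting from $\mu$ its projection on the perturbation ball (Bhagoji et al., 2019; Dan et al., 2020). The same map appears here, applied to a noisy mean. Javanmard and Soltanolkotabi (2022) derived exact risks for Gaussian mixtures with $d$ proportional to $n$. The effect we study vanishes for Gaussian data.

**Implicit Bias.** Li et al. (2020) identified the limiting direction of gradient descent adversarial training, and Tsilivis et al. (2024) treated steepest flows for all $\ell_p$ attacks. We use the nearest-point form of margin maximization (Bennett and Bredensteiner, 2000). Our estimate for the iterates uses relative entropy in the spirit of Ji and Telgarsky (2021).

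**Benign Overfitting and Universality.** In regression, Barzilai and Shamir (2026) and Adamczak et al. (2026) prove benign overfitting for non-Euclidean norms and non-Gaussian data. Barzilai and Shamir also show that minimum $\ell_1$-norm interpolation can fail for sub-Gaussian inputs where it succeeds for Gaussian ones. This is the closest negative result we know. Ours concerns classification, covers every attack exponent $p\neq2$, and gives the transition. Mai and Liao (2025) found a different failure of universality, caused by finitely many non-Gaussian informative factors.

**Imbalance and Asymmetry.** Accuracy below chance was studied as anti-learning by Kowalczyk and Chapelle (2005), for data with special geometry. Blagus and Lusa (2013) showed that shrunken centroid classifiers favor the majority class. That clipping asymmetric noise creates a bias is familiar in stochastic optimization (Chen, Wu and Hong, 2020).

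## 3 Problem Setting and Preliminaries

Let $\tilde y$ be uniform on $\{\pm1\}$ and $\mathbf x=\tilde y\mu+\boldsymbol\xi$. The coordinates of $\boldsymbol\xi$ are independent copies of a variable $\xi$ with mean zero and variance one. The observed label $y$ differs from $\tilde y$ with probability $\eta<1/2$, and $(\tilde y,y)$ is independent of $\boldsymbol\xi$. Under *two-sided noise*, each label is flipped with probability $\eta$. Under *one-sided noise*, only the labels of one class are flipped, each with probability $2\eta$. Up to scaling, both are instances of the model of Chen, Cao and Gu (2021).

The clean error of $\theta$ is $\mathrm{Err}(\theta)=\mathbb P(\tilde y\theta^\top\mathbf x<0)$. The standard risk $\mathbb P(y\theta^\top\mathbf x<0)$ tends to $\eta$ if $\mathrm{Err}\to0$, and to $1-\eta$ if $\mathrm{Err}\to1$. For sub-Gaussian $\xi$ and a unit vector $\theta$ with $M=\mu^\top\theta$, Hoeffding's inequality gives
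$$\mathrm{Err}(\theta)\le e^{-cM^2}\ \text{ if }M\ge0,\qquad \mathrm{Err}(\theta)\ge1-e^{-cM^2}\ \text{ if }M\le0.\tag{1}$$

Given $n$ training examples, put $z_i=y_i\mathbf x_i$. Adversarial training starts at $\theta_0=0$ and takes (sub)gradient steps of size $\alpha_t$ on
$$L(\theta)=\sum_{i=1}^n\exp(-z_i^\top\theta+\epsilon\|\theta\|_q).$$
The adversarial margin is
$$\gamma=\max_{\|\theta\|_2\le1}\ \min_i\ \big(z_i^\top\theta-\epsilon\|\theta\|_q\big).$$
When $\gamma>0$, the maximizer $w$ is unique and has zero adversarial training error. It is the limiting direction of training (Li et al., 2020; Tsilivis et al., 2024). For $p=2$ it is the standard maximum margin classifier, so we take $p\ne2$.

We use the quantities
$$k=\sum_iy_i,\quad \bar s=\frac1n\sum_iy_i\tilde y_i,\quad \beta=\frac{\epsilon\sqrt n}{d^{1/p}},\quad T=\sqrt{\frac nd}\,\|\mu\|_2^2,\quad \Lambda=\frac{\epsilon\,\mathbf 1^\top\mu}{d^{1/p}\|\mu\|_2^2}.$$
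By Hölder's inequality, $|\Lambda|\le\epsilon\|\mu\|_q/\|\mu\|_2^2$, with equality when $\mu$ is a multiple of $\mathbf 1$.

**The shrinkage map.** On any probability space, let $R(X)$ be $X$ minus its $L^2$ projection on the closed convex set $\{U:|U|_p\le\beta\}$. The map $R$ is 1-Lipschitz and is the gradient of the convex function $F=\frac12|R(\cdot)|_2^2$. Moreover,
$$V=R(X)\iff |X-V|_p\le\beta\ \text{ and }\ \langle X-V,V\rangle=\beta|V|_q.\tag{2}$$

Suppose that $X$ has finite moments and $|X|_p>\beta>0$. Then (2) shows that $R(X)=\phi(X)$, where $\phi$ and $\psi=\mathrm{id}-\phi$ are defined by
$$\psi=\operatorname{clip}_\beta\ \ (p=\infty),\qquad \psi+\lambda\psi^{\langle p-1\rangle}=\mathrm{id}\ \ (1<p<\infty),\qquad \phi=\operatorname{clip}_\lambda\ \ (p=1).$$
Here $\lambda>0$ is chosen so that $|\psi(X)|_p=\beta$. We call $\phi$ the *profile* of $X$. It is odd, nondecreasing and 1-Lipschitz, and it depends only on the law of $X$. For $\beta=0$ the profile is the identity.

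On $(0,\infty)$, the derivative $\psi'$ decreases from 1 to 0 when $p>2$, and $\phi'$ does so when $p<2$. Hence, for some probability measure $\nu$,
$$\phi=\mathrm{id}-\int\operatorname{clip}_\tau\,d\nu(\tau)\ \ (p>2),\qquad \phi=\int\operatorname{clip}_\tau\,d\nu(\tau)\ \ (p<2).\tag{3}$$

## 4 Main Results

**Assumption 4.1.** The variable $\xi$ is sub-Gaussian and has a bounded density.

Let $\ell\ge3$ be the smallest odd integer with $\mathbb E\xi^\ell\ne0$. Sub-Gaussian laws are determined by their moments, so $\ell$ exists unless $\xi$ is symmetric. In the symmetric case we set $\ell=\infty$ and $n^{-\ell/2}=0$.

**Assumption 4.2.** We have $0\le\beta\le\beta_1$ for a constant $\beta_1<|G|_p$. If $p<2$, we also have $\beta\ge\beta_0$ for a constant $\beta_0>0$.

For $p=\infty$, this allows any $\epsilon=O(n^{-1/2})$. For $p<\infty$ and $\mu\propto\mathbf 1$, the $\ell_p$ margin of the data in the regime below is at most $\|n^{-1}\sum_iz_i\|_p=(|G|_p+o_P(1))d^{1/p}/\sqrt n$. So the assumption allows any fixed fraction of that margin.

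**Assumption 4.3.** The labels satisfy $\bar s\ge c_0$ and $|k|\le(1-c_0)n$ for a constant $c_0>0$.

Throughout, $c,C>0$ depend only on $p$, $\beta_0$, $\beta_1$, $c_0$ and the law of $\xi$. Let $\phi_G$ be the profile of $G$, and put $\sigma=|\phi_G(G)|_2$ and $H(m)=\mathbb E\phi_G(m+G)$. Define
$$A=\frac{\sum_j\mu_jH(\bar s\sqrt n\,\mu_j)}{\sigma\sqrt n\,\|\mu\|_2^2},\qquad D=\frac{\mathbb E\xi^\ell}{\ell!}\cdot\frac{\mathbb E[\phi_G(G)\mathrm{He}_\ell(G)]}{\beta\sigma},$$
with $D=0$ if $\ell=\infty$ or $\beta=0$.

**Theorem 4.4 (Test Margin of Adversarial Training).** Suppose Assumptions 4.1–4.3 hold. For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If
$$n\ge C_\delta,\qquad \|\mu\|_2^2\ge C_\delta,\qquad d\ge C_\delta\,n\|\mu\|_2^2,$$
then, conditionally on the clean and observed labels, with probability at least $1-\delta$ we have $\gamma>0$,
$$\bigg|\frac{\mu^\top w}{T}-A-D\,\frac{\Lambda k}{n^{\ell/2}}\bigg|\le\delta\bigg(1+\frac{|\Lambda k|}{n^{\ell/2}}\bigg),\tag{4}$$
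and $|\mathrm{Err}(w)-\Phi(-\mu^\top w)|\le\delta$.

**Proposition 4.5 (The Coefficients).** Under Assumptions 4.1–4.3:

(a) We have $0\le A\le C$ and $|D|\le C$. If $p>2$ or $\|\mu\|_\infty\le n^{-1/2}$, then $A\ge c$.

(b) If $p>2$, $\ell<\infty$ and $\beta\downarrow0$, then $A-\bar s\to0$ and
$$D\to-\frac{\mathbb E\xi^\ell}{\ell!}\,|G|_q\,(q-2)(q-4)\cdots(q-\ell+1)\ne0.$$

(c) If $\mathbb E\xi^3\ne0$ and $\beta>0$, then $|D|\ge c$, and $D$ has the sign of $(p-2)\mathbb E\xi^3$.

**Remark 4.6.** Suppose that $p>2$ or $\|\mu\|_\infty\le n^{-1/2}$. By (1) and (4), the standard risk is at most
$$\eta+\exp(-c\,n\|\mu\|_2^4/d)$$
with probability at least $1-\delta$, whenever $|\Lambda k|n^{-\ell/2}\le c$. This covers standard training, where $\epsilon=0$. It also covers all symmetric noise and all samples with $k=0$, however large $\epsilon\|\mu\|_q/\|\mu\|_2^2$ is. Under two-sided noise, one can enforce $k=0$ by discarding $O_P(\sqrt n)$ examples.

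The next theorem works in a regime where standard training has clean error tending to zero.

**Theorem 4.7 (Thresholds for Reversal).** Suppose Assumptions 4.1 and 4.2 hold, $\mathbb E\xi^3\ne0$, $\Lambda\ne0$, and either $p>2$ or $\|\mu\|_\infty\le n^{-1/2}$. Fix $\eta$, evaluate $A$ at $\bar s=1-2\eta$, and let
$$n\to\infty,\qquad n\|\mu\|_2^2\ll d\ll n\|\mu\|_2^4.$$
Then $\mathbb P(\gamma>0)\to1$, and the following hold, with limits in probability.

(a) Under two-sided noise, including $\eta=0$, we have $\min\{\mathrm{Err}(w),1-\mathrm{Err}(w)\}\to0$ and
$$\mathbb P\big(\mathrm{Err}(w)>\tfrac12\big)=\Phi\Big(-\frac{An}{|D\Lambda|}\Big)+o(1).$$

(b) Under one-sided noise on the class $\operatorname{sign}(D\Lambda)$, with $\eta>0$,
$$\mathrm{Err}(w)\to0\ \text{ if }\ \limsup\frac{2\eta|D\Lambda|}{A\sqrt n}<1,\qquad \mathrm{Err}(w)\to1\ \text{ if }\ \liminf\frac{2\eta|D\Lambda|}{A\sqrt n}>1.$$

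(c) Draw $n/2$ examples from each class and suppose $|\Lambda|\gg n^{3/2}$. With the correct labels, $\mathrm{Err}(w)\to0$. If the first example of the class $\operatorname{sign}(D\Lambda)$ has its label flipped, then $\mathrm{Err}(w)\to1$.

**Remark 4.8.** For $\mu\propto\mathbf 1$ and fixed $\beta$, the transitions in (a) and (b) occur at $d\asymp n^3\|\mu\|_2^2$ and $d\asymp n^2\|\mu\|_2^2$. For example, take $\|\mu\|_2^2=n^4$. Standard training succeeds throughout $n^5\ll d\ll n^9$. Adversarial training is reversed with probability tending to $1/2$ throughout $n^7\ll d\ll n^9$.

We next consider the limit discussed by Chen, Cao and Gu (2021), in which $n$ is fixed.

**Theorem 4.9 (Symmetry Is Necessary and Sufficient).** Let $p>2$, let Assumption 4.1 hold, and let the label noise be two-sided. There is $\beta_1>0$ such that the following holds for every $\delta>0$ and every sufficiently large fixed $n$. Let $d\to\infty$ with $\beta\le\beta_1$, $|\Lambda|\to\infty$ and $\|\mu\|_2\asymp d^r$, where $1/4<r<1/2$. Then $T\to\infty$, and for all large $d$:

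(a) If $\xi$ is symmetric, then $\gamma>0$ and $\mathrm{Err}(w)\le e^{-cT^2}$ with probability at least $1-\delta$.

(b) If $\xi$ is not symmetric, then $\gamma>0$ and $\mathrm{Err}(w)\ge1-e^{-cT^2}$ with probability at least $1/2-\delta$.

**Remark 4.10.** Taking $\mu\propto\mathbf 1$ shows that, at fixed $n$, the condition $\epsilon\|\mu\|_q=O(\|\mu\|_2^2)$ cannot be relaxed by any diverging factor. Reversal also occurs when an excellent robust classifier exists. Take $p=\infty$ and $\mu=d^{r-1/2}\mathbf 1+d^re_1$. The classifier $e_1$ withstands attacks of radius $d^r/2$, yet part (b) applies to every fixed $\epsilon\in(0,\beta_1/\sqrt n]$.

Finally, put $h_t=\alpha_tL(\theta_t)$ and $\Sigma_t=\sum_{u<t}h_u$.

**Theorem 4.11 (Finite Training Time).** In Theorem 4.4, suppose also that $p>2$ and $h_t\le n/d^2$ for all $t$. Then, for $C_\delta$ large enough, the following hold with probability at least $1-\delta$.

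(a) Estimate (4) holds with $\theta_t/\|\theta_t\|_2$ in place of $w$ whenever $\Sigma_t\ge1$.

(b) If $|\mathbf 1^\top\mu|\ge c_0\sqrt d\|\mu\|_2$, it holds whenever $L(\theta_t)\le n/2$.

(c) Whenever $\Sigma_t\ge n^2/d$, we have $L(\theta_t)<1$, so the adversarial training error is zero.

With $h_t=n/d^2$, part (c) applies after $nd$ steps.

## 5 Proof Outline of the Main Results

We condition on the labels. By considering a sequence of counterexamples, it suffices to prove Theorems 4.4 and 4.11 with $o_P(1)$ in place of $\delta$, along any sequence with
$$n\to\infty,\qquad\|\mu\|_2\to\infty,\qquad\rho:=\sqrt{n/d}\,\|\mu\|_2\to0.$$
Note that $T=\rho\|\mu\|_2$ and $\sqrt{n/d}=o(\rho)$. Put $\omega=|k|n^{-\ell/2}\le n^{-1/2}$. The lemmas of this section are proved in Appendix B.

**The dual problem and its stability.** Define
$$\mathcal A=\Big\{a\in\mathbb R^n_{\ge0}:\sum_ia_i=\sqrt n\Big\},\qquad a^0=n^{-1/2}\mathbf 1,\qquad X_a=\sum_ia_iz_i.$$
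By the minimax theorem, $\gamma w$ is the point of least norm in $\operatorname{conv}\{z_i\}-\{u:\|u\|_p\le\epsilon\}$. Therefore, if $\hat a$ minimizes $F(X_a)$ over $\mathcal A$ and $\hat V=R(X_{\hat a})$, then
$$\gamma=\sqrt{d/n}\,|\hat V|_2,\qquad w=\hat V/\|\hat V\|_2.\tag{5}$$

The first lemma says that weights which nearly equalize the training margins are close to optimal. We will use it on two different probability spaces.

**Lemma 5.1.** Let $z_1,\dots,z_n$ be random variables with finite moments. Let $a\in\mathcal A$, $X=X_a$ and $V=R(X)$. Suppose that, for constants $c_1,c_2\in(0,1)$ and $C_1$, and all $b\ne0$:

(i) $|X_b|_2\le C_1\|b\|_2$;

(ii) $|X|_2\le2$, $\ \mathbb P(|V|\ge c_1)\ge c_1$ and $\mathbb P(|X|\le c_1/2)\ge c_1/4$;

(iii) $\mathbb P(|X_b|\le c_2\|b\|_2)\le c_1/8$.

Let $\Delta$ be the Euclidean distance from $(\langle z_i,V\rangle)_{i\le n}$ to the line $\mathbb R\mathbf 1$. There is $C_2=C_2(p,c_1,c_2)$ such that, if $\Delta\le1/C_2$, every minimizer $a'$ of $F(X_{a'})$ over $\mathcal A$ satisfies
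$$\|a'-a\|_2\le C_2\Delta,\qquad |R(X_{a'})-V|_2\le C_1C_2\Delta.$$

**The bias of one noise coordinate.** Let $\xi_1,\dots,\xi_n$ be independent scalar copies of $\xi$. Put $\zeta_i=y_i\xi_i$ and $S_a=\sum_ia_i\zeta_i$.

**Lemma 5.2.** For large $n$ there is $a^*\in\mathcal A$, constant on each observed class, such that $\langle\zeta_i,R(S_{a^*})\rangle$ does not depend on $i$, and
$$\|a^*-a^0\|_2\le\frac{C\beta\omega}{\sqrt n},\qquad B:=\mathbb ER(S_{a^*})=\beta\sigma\,(D+o(1))\,\frac{k}{n^{\ell/2}}.$$

**From one coordinate to the sample.** The deterministic weights $a^*$ are accurate enough for the actual data.

**Lemma 5.3.** Let $\phi$ be the profile of $S_{a^*}$, and let $X^*=\sum_ia_i^*z_i\in\mathbb R^d$. Then
$$\mu^\top\phi(X^*)=B\,\mathbf 1^\top\mu+\sum_j\mu_jH(\bar s\sqrt n\mu_j)+o_P(\sqrt n\|\mu\|_2^2),\tag{6}$$
$$\|\hat a-a^*\|_2+|\hat V-\phi(X^*)|_2=o_P(\rho).\tag{7}$$
Moreover, $|\hat V|_2=\sigma+o_P(1)$ and $\|\hat V\|_\infty=o_P(\sqrt d)$. The data satisfy condition (i) of Lemma 5.1 with probability tending to one.

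**Direction of the iterates.**

**Lemma 5.4.** Suppose that $p>2$, $\gamma>0$, $h_t\le n/d^2$, and the data satisfy condition (i). Then, for all $t$,
$$\|\theta_t-\Sigma_t\gamma w\|_2^2\le Q\,\Sigma_t,\qquad Q:=2\|\hat a-a^0\|_2^2+Cn/d.$$

**Finalizing the proof.**

*Proof of Theorem 4.4.* We have $\sigma\ge c$ by Lemma C.1, so (5) and Lemma 5.3 give $\mathbb P(\gamma>0)\to1$. By (7),
$$|\mu^\top\hat V-\mu^\top\phi(X^*)|\le\|\mu\|_2\sqrt d\cdot o_P(\rho)=o_P(\sqrt n\|\mu\|_2^2).$$
By (5), $\mu^\top w/T=\mu^\top\hat V/(|\hat V|_2\sqrt n\|\mu\|_2^2)$. Insert (6) and the value of $B$, and use $\Lambda=\beta\mathbf 1^\top\mu/(\sqrt n\|\mu\|_2^2)$. Since $A$ and $D$ are bounded, this gives (4). Finally $\|w\|_\infty=o_P(1)$, so the Berry–Esseen theorem for $w^\top\boldsymbol\xi$ gives the formula for the error. ∎

*Proof of Theorem 4.7.* The hypotheses imply $\|\mu\|_2\to\infty$ and $T\to\infty$. Assumption 4.3 holds with probability tending to one. In (a) and (b) we have $\bar s\to1-2\eta$, and $A$ is Lipschitz in $\bar s$. By Proposition 4.5, $A$ and $|D|$ lie in $[c,C]$.

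For (a), put $b=D\Lambda/n$ and $N=k/\sqrt n$, so that $N\to G$ in law. Theorem 4.4 gives
$$\mu^\top w/T=A+bN+o_P(1+|b|).$$
Every subsequence has a further subsequence on which $(A,b)/(1+|b|)$ converges to some $(A_*,b_*)\ne0$. Along it, $\mu^\top w/(T(1+|b|))$ converges in law to $A_*+b_*G$, which has no atom at zero. Hence $|\mu^\top w|\to\infty$, and $\mu^\top w$ is negative with limiting probability $\Phi(-A_*/|b_*|)$. Now apply (1).

For (b), we have $k/n=-2\eta\operatorname{sign}(D\Lambda)+o_P(1)$. For (c), we have $k=0$ before the flip and $k=-2\operatorname{sign}(D\Lambda)$ after it. In each case the claim follows from (4) and (1). ∎

*Proof of Theorem 4.9.* Part (a) is Remark 4.6. For (b), use Proposition 4.5(b) to choose $\beta_1$ with $|D|\ge c$ on $(0,\beta_1]$. For large $n$, with probability at least $1/2-\delta/2$, the labels satisfy Assumption 4.3 and $D\Lambda k<0$. On this event, apply Theorem 4.4 with accuracy $\min\{\delta,c\}/2$. Since $|k|\ge1$, it gives
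$$\mu^\top w/T\le C-(c/2)|\Lambda|n^{-\ell/2}.$$
The right side is eventually below $-1$, and (1) applies. ∎

*Proof of Theorem 4.11.* Lemmas 5.2 and 5.3 give $\sqrt Q=o_P(\rho+\beta\omega)$ and $\gamma\asymp\sqrt{d/n}$. Put $u=\Sigma_td/n$. By Lemma 5.4,
$$\big\|\theta_t/\|\theta_t\|_2-w\big\|_2\le C\sqrt{Q/u}.\tag{8}$$
If $\Sigma_t\ge1$, the right side is $o_P(\rho)$. The test margin therefore changes by $o_P(T)$, which proves (a).

If $L(\theta_t)\le n/2$, then Jensen's inequality, condition (i) and Lemma 5.4 give
$$\log2\le\frac1n\sum_iz_i^\top\theta_t\le C\sqrt{d/n}\,\|\theta_t\|_2\le C(u+\sqrt{uQ}).$$
Thus $u\ge c$, and by (8) the test margin changes by $o_P(T+\beta\omega\|\mu\|_2)$. The hypothesis of (b) gives $\beta\|\mu\|_2\le T|\Lambda|/c_0$, which proves (b).

Finally, if $u\ge n$, then for every $i$,
$$z_i^\top\theta_t-\epsilon\|\theta_t\|_q\ge\Sigma_t\gamma^2-C\sqrt{dQ\Sigma_t}\ge cu-C\sqrt{nuQ}>\log n.$$
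This proves (c). ∎

## 6 Conclusions and Future Work

For skewed features, a non-Euclidean attack turns an imbalance of the training labels into a common bias in all the weights. The bias can reverse a classifier that standard training learns almost perfectly, and exact balancing removes it.

These results concern clean accuracy and require large dimensions. We make no claim about the size of the effect on real data. We also do not claim that balancing gives test robustness at the training radius. It remains open to treat lattice-valued or correlated features, label noise that depends on $\boldsymbol\xi$, and the endpoint at which $\epsilon$ equals the $\ell_p$ margin.

## A Comparison with Chen, Cao and Gu (2021)

Their standard risk theorem assumes $p<\infty$, bounded $\epsilon$, small $\eta$, $d\gtrsim n^2\log(n/\delta)$ and $\|\mu\|_2^2\ge C\epsilon\|\mu\|_q$. Its exponent has order $\|\mu\|_2^4/d$. Theorem 4.4 needs none of these five conditions, is two-sided, and gives the exponent $n\|\mu\|_2^4/d$ on the benign side. Their last condition forces $|\Lambda|\le1/C$, so reversal does not contradict their theorem.

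Their result is more general in other respects. It allows feature-dependent label noise, features without a density, and arbitrarily small radii for $p<2$. It also comes with a bound on the adversarial risk. Their experiments use $\mu\propto\mathbf 1$, the direction most exposed to the bias, but with Gaussian noise, for which the bias is zero.

## B Proof of Key Technical Lemmas

When $\beta=0$ we have $\psi=0$, and every estimate below that involves $\psi$ is trivial.

### B.1 Proof of Lemma 5.1

By Hölder's inequality, for all $X'$ and $V'$,
$$F(X')\ge\langle X',V'\rangle-\beta|V'|_q-\tfrac12|V'|_2^2.\tag{9}$$
By (2), equality holds at $(X,V)$.

Let $J=\{|V|\ge c_1\}$ if $q<\infty$, and $J=\{|X|\le c_1/2\}$ if $q=\infty$. In both cases $\mathbb P(J)\ge c_1/4$. We claim that if $e$ vanishes outside $J$ and $|e|\le u\le c_1/2$, then
$$\beta|V+e|_q\le\beta|V|_q+\langle X-V,e\rangle+Cu^2.\tag{10}$$

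If $q=\infty$, then $V=\operatorname{clip}_\lambda(X)$ with $\lambda\ge c_1$. So $X=V$ on $J$ and $|V+e|_\infty\le|V|_\infty$, which gives (10).

If $q<\infty$, then $|e/V|\le u/c_1\le1/2$ on $J$. Expanding $(1+e/V)^q$ gives
$$|V+e|_q^q\le(1+Cu^2)|V|_q^q+q\langle V^{\langle q-1\rangle},e\rangle.$$
Take $q$-th roots using concavity. On $J$ we have $X-V=\beta V^{\langle q-1\rangle}/|V|_q^{q-1}$, by the equality case of Hölder's inequality in (2). Also $\beta|V|_q=\langle X-V,V\rangle\le|X|_2^2\le4$. This proves (10).

Now let $b=a'-a$, and take $e=u\operatorname{sign}(X_b)$ on $J$ and $e=0$ elsewhere. By (iii), $\langle X_b,e\rangle\ge c_3u\|b\|_2$ with $c_3=c_1c_2/8$. Since $b\perp\mathbf 1$, we have $\langle X_b,V\rangle\ge-\Delta\|b\|_2$. Apply (9) at $(X+X_b,V+e)$ and use (10):
$$0\ge F(X+X_b)-F(X)\ge(c_3u-\Delta)\|b\|_2-Cu^2.$$
Take $u=2\Delta/c_3$, or let $u\downarrow0$ if $\Delta=0$. This bounds $\|b\|_2$. The second claim follows from (i), because $R$ is 1-Lipschitz. ∎

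### B.2 Proof of Lemma 5.2

Write $S^0=S_{a^0}$, and order the examples so that $y_1=1$ and $y_2=-1$. We first prove two Edgeworth-type estimates whose errors are proportional to $|k|$. Uniformly in $\tau>0$,
$$\mathbb E\operatorname{clip}_\tau(S^0)=\frac k{n^{\ell/2}}\Big(\frac{\mathbb E\xi^\ell}{\ell!}\,\mathbb E[\operatorname{clip}_\tau(G)\mathrm{He}_\ell(G)]+o(1)(\tau\wedge1)\Big),\tag{11}$$
$$\big|\mathbb E[(\zeta_1-\zeta_2)\operatorname{clip}_\tau(S^0)]\big|\le C(\tau\wedge1)\,\omega/n.\tag{12}$$
We use
$$\operatorname{clip}_\tau(x)=\frac2\pi\int_0^\infty\frac{\sin(\tau t)\sin(tx)}{t^2}\,dt,\qquad|\sin\tau t|\le(\tau\wedge1)(1+t).$$

Put $W=(\xi_1-\xi_2)/\sqrt n$ and $S'=S^0-W$. Exchanging $\xi_1$ and $\xi_2$ shows that $\mathbb E[(\xi_1+\xi_2)\sin tW]=0$. Hence
$$\mathbb E[(\zeta_1-\zeta_2)\sin tS^0]=\mathbb E[(\xi_1+\xi_2)(\cos tW-1)]\cdot\mathbb E\sin tS'.\tag{13}$$
The first factor on the right is at most $C\min\{t^2/n,1\}$ in absolute value. If $k=0$ or $\ell=\infty$, then $S^0$ and $S'$ are symmetric, and the left sides of (11) and (12) vanish. So assume $|k|\ge1$ and $\ell<\infty$.

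Let $f$ be the characteristic function of $\xi$. On a small interval $[0,u_0]$ we can write $f=|f|e^{i\vartheta}$, with $|f(u)|\le e^{-u^2/4}$ and
$$\vartheta(u)=(\kappa+o(1))u^\ell\ \text{ as }u\to0,\qquad\kappa=(-1)^{(\ell-1)/2}\,\mathbb E\xi^\ell/\ell!.$$
Since the density is bounded, $f\in L^2$ and $\sup_{u\ge u_0}|f(u)|<1$. The range $t\ge u_0\sqrt n$ therefore contributes to either left side at most
$$C(\tau\wedge1)\int_{u_0}^\infty|f(u)|^{n-2}\,\frac{du}u\le C(\tau\wedge1)e^{-cn},$$
which is negligible.

For $t\le u_0\sqrt n$, we have
$$\mathbb E\sin tS^0=|f(t/\sqrt n)|^n\sin\big(k\vartheta(t/\sqrt n)\big).$$
The same formula holds for $S'$ with exponent $n-2$. Both quantities are bounded by $C\omega t^\ell e^{-t^2/8}$. Together with (13), this gives (12). Since $\omega\to0$, we also have for each fixed $t$
$$\frac{n^{\ell/2}}k\,\mathbb E\sin tS^0\to\kappa t^\ell e^{-t^2/2}=\frac{\mathbb E\xi^\ell}{\ell!}\,\mathbb E[\sin(tG)\mathrm{He}_\ell(G)].$$
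Dominated convergence against the weight $(1+t)/t^2$ gives (11).

Now let $\phi^0=\mathrm{id}-\psi^0$ be the profile of $S^0$, with measure $\nu$ in (3). We have $\int(\tau\wedge1)\,d\nu\le C\beta$. For $p<2$, this follows from $\beta\ge\beta_0$. For $p>2$, the integral equals $\psi^0(1)$, which is bounded in Lemma C.2(b).

The identity function contributes nothing to the expectations in (11) and (12). Integrating (11) against $\nu$ and using Lemma C.2(c) therefore gives
$$\mathbb ER(S^0)=\beta\sigma(D+o(1))\,kn^{-\ell/2}.$$
The numbers $\langle\zeta_i,R(S^0)\rangle$ depend only on $y_i$. By (12), their two values differ by at most $C\beta\omega/n$.

Apply Lemma 5.1 to the variables $\zeta_i$ at $a^0$, with $\Delta\le C\beta\omega/\sqrt n$. Condition (i) holds with $C_1=1$, condition (ii) follows from Lemma C.1, and condition (iii) follows from fact (F1) in Appendix C.

The function $F(S_a)$ is convex and invariant under permutations within each class. So it has a minimizer $a^*$ that is constant on each class, and Lemma 5.1 gives $\|a^*-a^0\|_2\le C\beta\omega/\sqrt n\le C/n$. All entries of $a^*$ are thus positive. The first-order condition then says that $\langle\zeta_i,R(S_{a^*})\rangle$ is independent of $i$. Finally,
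$$|B-\mathbb ER(S^0)|\le\|a^*-a^0\|_2=o(1)\beta\omega.\qquad∎$$

### B.3 Proof of Lemma 5.3

Write $S=S_{a^*}$, $s_i=y_i\tilde y_i$, and $z_{ij}=s_i\mu_j+\zeta_{ij}$. Then $X^*_j=m_j+S_j$, where the $S_j$ are independent copies of $S$ and
$$m=\Big(\sum_ia_i^*s_i\Big)\mu=(\bar s+o(1))\sqrt n\,\mu,\qquad|m|_2\le\rho.$$
By Jensen's inequality,
$$\frac1d\sum_j|m_j|\big(o(1)+|m_j|^{1/2}+|m_j|\big)\le o(\rho)+\rho^{3/2}+\rho^2=o(\rho).\tag{14}$$

*Step 1: the signal.* The variables $\phi(X_j^*)$ are independent and have bounded variance. Hence
$$\mu^\top\phi(X^*)=\sum_j\mu_j\mathbb E\phi(m_j+S)+O_P(\|\mu\|_2).$$
Lemma C.2(d) and the Lipschitz property of $H$ give (6). In particular,
$$\sqrt n\,|\langle\mu,\phi(X^*)\rangle|\le\rho|B|+O_P(\rho^2)=o_P(\rho).\tag{15}$$

*Step 2: the radius.* We show that
$$|R(X^*)-\phi(X^*)|_2=o_P(\rho).\tag{16}$$
For $p=\infty$ the two vectors are equal. For $p<\infty$, put $g=|\psi|^p$ and $\beta'=|\psi(X^*)|_p$. Since $\mathbb Eg(S)=\beta^p$,
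$$\mathbb E\beta'^p-\beta^p=\frac1d\sum_j\int_0^{m_j}\mathbb Eg'(u+S)\,du=\beta^{p-1}o(\rho).$$
Here we used that $g'$ is odd, Lemma C.2(a,b), and (14).

Lemma C.2(b) also gives $\operatorname{Var}g(m_j+S)\le C\beta^{2p-2}(1+m_j^2)$. So the standard deviation of $\beta'^p$ is $O(\beta^{p-1}d^{-1/2})$. It follows that
$$|\beta'-\beta|\le|\beta'^p-\beta^p|/\beta^{p-1}=o_P(\rho).$$
By (2), $\phi(X^*)=R\big(\phi(X^*)+(\beta/\beta')\psi(X^*)\big)$. Therefore
$$|R(X^*)-\phi(X^*)|_2\le|\beta-\beta'|\cdot|\psi(X^*)|_2/\beta'.\tag{17}$$
The last ratio is at most 1 when $p>2$. When $p<2$ it is $O_P(1)$, because $\beta\ge\beta_0$. This proves (16).

*Step 3: the training margins.* We have
$$\langle z_i,\phi(X^*)\rangle=s_i\langle\mu,\phi(X^*)\rangle+\frac1d\sum_j\zeta_{ij}\phi(m_j+S_j).$$
Regard both terms as vectors indexed by $i$. The first has norm $o_P(\rho)$ by (15). The variances of the entries of the second sum to at most
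$$Cnd^{-2}\sum_j(1+m_j^2)\le Cn/d=o(\rho^2).$$
The mean of its $i$-th entry is
$$\mathbb E[\zeta_i\phi(S)]+\frac1d\sum_j\int_0^{m_j}\mathbb E[\zeta_i\phi'(u+S)]\,du.$$
The first part is independent of $i$, by Lemma 5.2.

For the second part, let $U$ be the pair of normalized class sums in Lemma C.2. By exchangeability within each class,
$$\big\|(\mathbb E[\zeta_i\phi'(u+S)])_{i\le n}\big\|_2=\big\|\mathbb E[U\phi'(u+S)]\big\|_2\le o(1)+C(|u|^{1/2}+|u|).$$
The inequality is Lemma C.2(a) for the odd functions $v\mapsto v_\pm\phi'(\alpha^\top v)$. Undoing the shift in the factor $v_\pm$ costs at most $C|u|$. By (14), the vector $(\langle z_i,\phi(X^*)\rangle)_i$ is therefore within $o_P(\rho)$ of $\mathbb R\mathbf 1$.

*Step 4: stability.* We check that the conditions of Lemma 5.1 hold for the data at $a^*$, with probability tending to one.

For a unit vector $b$, the signal part $(s^\top b)\mu$ of $X_b$ has $|\cdot|_2$ norm at most $\rho$. So (F2) gives (i).

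The empirical law of the $S_j$ tends to that of $G$ weakly and in second moment, in probability. Since $|m|_2\to0$, the same holds for $X^*$. Lemma C.1 gives (ii), and also $|R(X^*)|_2=\sigma+o_P(1)$.

For (iii), facts (F1) and (F3) show that, uniformly over unit vectors $b$, the fraction of $j$ with $|\sum_ib_i\zeta_{ij}|\le2c_2$ is at most $Cc_2+o_P(1)$. The fraction with $|(s^\top b)\mu_j|>c_2$ is at most $\rho^2/c_2^2$. A small constant $c_2$ therefore works.

Step 3, (16) and condition (i) give $\Delta=o_P(\rho)$. Lemma 5.1 and (16) now give (7) and $|\hat V|_2=\sigma+o_P(1)$. Finally,
$$\|\hat V\|_\infty\le\max_j|S_j|+\|m\|_2+\|\hat V-\phi(X^*)\|_2=o_P(\sqrt d).\qquad∎$$

### B.4 Proof of Lemma 5.4

Put $v=\gamma w$ and $\hat\pi=\hat a/\sqrt n$. By (2), $v=\sum_i\hat\pi_iz_i-\epsilon\hat g$ for some $\hat g\in\partial\|v\|_q$. At step $t$, let $\pi$ be the probability vector with $\pi_i\propto e^{-z_i^\top\theta_t}$, and let $g\in\partial\|\theta_t\|_q$ be the subgradient used. Then $e_t=\theta_t-\Sigma_tv$ satisfies
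$$e_{t+1}=e_t+h_tb_t,\qquad b_t=\sum_i(\pi_i-\hat\pi_i)z_i-\epsilon(g-\hat g).$$
Monotonicity of the subdifferential gives $(g-\hat g)^\top e_t\ge0$. Optimality of $\hat a$ gives $\sum_i(\pi_i-\hat\pi_i)z_i^\top v\ge0$. Hence
$$b_t^\top e_t\le\sum_i(\hat\pi_i-\pi_i)\log(n\pi_i)\le\sum_i\hat\pi_i\log(n\hat\pi_i)\le n\|\hat\pi\|_2^2-1=\|\hat a-a^0\|_2^2.$$
The second inequality uses the nonnegativity of relative entropy twice.

Condition (i) gives $\|z_i\|_2\le C\sqrt d$. Since $p>2$, both $\epsilon\|g\|_2$ and $\epsilon\|\hat g\|_2$ are at most $\beta\sqrt{d/n}$. Thus $h_t\|b_t\|_2^2\le Cn/d$, and so $\|e_{t+1}\|_2^2\le\|e_t\|_2^2+Qh_t$. Summing over $t$ proves the lemma. ∎

### B.5 Proof of Proposition 4.5

(a) We have $0\le H'\le1$ and $H'(0)=\mathbb E[G\phi_G(G)]\ge\sigma^2\ge c$. For $p>2$, representation (3) gives
$$H'(m)=\int\mathbb P(|m+G|>\tau)\,d\nu(\tau)\ge H'(0),$$
so $\bar s\sigma\le A\le\bar s/\sigma$. For every $p$,
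$$H'(m)=e^{-m^2/2}\,\mathbb E[\phi_G'(G)\cosh mG]\ge e^{-m^2/2}H'(0),$$
which handles the case $\|\mu\|_\infty\le n^{-1/2}$.

Next, $\mathbb E[\phi_G(G)\mathrm{He}_\ell(G)]=-\mathbb E[\psi_G(G)\mathrm{He}_\ell(G)]$. The norm $|\psi_G(G)|_2$ is at most $\beta$ for $p>2$, and at most $1\le\beta/\beta_0$ for $p<2$. So $|D|\le C$.

(b) As $\beta\downarrow0$, we have $\phi_G(G)\to G$ in $L^2$. Hence $\sigma\to1$ and $A-\bar s\to0$. By the equality case of Hölder's inequality,
$$\psi_G(G)/\beta\to G^{\langle q-1\rangle}/|G|_q^{q-1}$$
in probability. These variables are bounded in $L^p$, so they also converge in $L^2$.

The recursion $\mathbb E|G|^{r+2}=(r+1)\mathbb E|G|^r$ shows that $\mathbb E[G^{\langle q-1\rangle}\mathrm{He}_\ell(G)]/\mathbb E|G|^q$ is a monic polynomial in $q$ of degree $(\ell-1)/2$. By orthogonality it vanishes at $q=2,4,\dots,\ell-1$. This gives the stated limit, which is nonzero because $q<2$.

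(c) Integration by parts gives
$$\mathbb E[\operatorname{clip}_\tau(G)\mathrm{He}_3(G)]=-\sqrt{2/\pi}\,\tau e^{-\tau^2/2}<0.$$
By (3), $D$ is nonzero and has the stated sign. The variable $R(G)$ is continuous in $\beta$: this is clear for $p=\infty$, and the argument for (17) gives it otherwise. Compactness, together with (b) when $p>2$, gives $|D|\ge c$. ∎

## C Auxiliary Lemmas

We use four published facts.

**(F1)** If independent variables have densities bounded by $K$, then any linear combination with a unit coefficient vector has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2).

**(F2)** An $n\times d$ matrix with independent centered entries of bounded sub-Gaussian norm, where $n\le d$, has operator norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).

**(F3)** For $d$ independent samples and a class of sets of VC dimension $N$, the expected uniform deviation between frequencies and probabilities is at most $C\sqrt{N/d}$ (Vershynin, 2018, Theorem 8.3.23). For slabs in $\mathbb R^n$, we have $N=O(n)$. Our use of this fact follows the small-ball method of Koltchinskii and Mendelson (2015).

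**(F4)** Standardized sums of i.i.d. variables with finite variance and a density converge to $G$ in total variation (Prokhorov, 1952).

**Lemma C.1.** We have $\sigma\ge c$. Suppose that variables $X$ with finite moments tend to $G$ weakly and in second moment. Then eventually $X$ has a profile $\phi$ and satisfies condition (ii) of Lemma 5.1, with $c_1=c_1(p,\beta_1)$. Moreover,
$$|R(X)|_2=\sigma+o(1),\qquad|\phi(G)-\phi_G(G)|_2=o(1).$$

*Proof.* The number $\sigma$ is at least the distance from $G$ to the closed set $\{U:|U|_p\le\beta_1\}$, which is positive. By Fatou's lemma, eventually $|X|_p>\beta_1$, so the profile exists.

Couple $X$ and $G$ so that $|X-G|_2\to0$. Since $R$ and $\phi$ are 1-Lipschitz, both $\phi(X)$ and $\phi(G)$ are within $o(1)$ of $\phi_G(G)$ in $L^2$. Since $|\phi_G(G)|\le|G|$, the Paley–Zygmund inequality gives $\mathbb P(|\phi_G(G)|\ge\sigma/2)\ge c$. Also $\mathbb P(|G|\le c_1/2)>c_1/3$ for $c_1\le1$. Condition (ii) follows. ∎

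**Lemma C.2.** Let $a$ be constant on each observed class, with $\|a-a^0\|_2\to0$. Let $n_\pm$ be the class sizes and $U_\pm=n_\pm^{-1/2}\sum_{y_i=\pm1}\zeta_i$. Write $S=S_a=\alpha^\top U$, so that $\|\alpha\|_2\to1$, and let $\phi=\mathrm{id}-\psi$ be the profile of $S$.

(a) Uniformly over $u\in\mathbb R$ and odd $\Psi:\mathbb R^2\to\mathbb R$ with $|\Psi(v)|\le1+\|v\|_2$,
$$\big|\mathbb E\Psi(U+u\alpha/\|\alpha\|_2^2)\big|\le o(1)+C(|u|^{1/2}+|u|).$$

(b) If $p>2$, then $\psi(1)\le C\beta$. If $p<\infty$, then $g=|\psi|^p$ satisfies $|g'(x)|\le C\beta^{p-1}(1+|x|)$.

(c) We have $|\phi(G)-\phi_G(G)|_2=o(1)\beta$.

(d) Uniformly in $m\in\mathbb R$, we have $\mathbb E\phi(m+S)-\mathbb E\phi(S)=H(m)+o(1)m$.

*Proof.* (a) By Assumption 4.3, $n_\pm\to\infty$. By (F4), the shifted vector is within $o(1)+C|u|$ of a standard Gaussian vector in total variation. The Gaussian mean of $\Psi$ is zero. A maximal coupling and the Cauchy–Schwarz inequality bound the left side by
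$$C(1+|u|)\min\{1,o(1)+C|u|\}^{1/2},$$
which implies the claim.

(b) For $2<p<\infty$, we have $\beta\ge\psi(1)\,\mathbb P(|S|\ge1)^{1/p}\ge c\,\psi(1)$. For $p=\infty$, we have $\psi(1)\le\beta$.

Next, $|g'|\le p|\psi|^{p-1}$, which suffices when $p<2$. For $2<p<\infty$, Lemma C.1 gives $\lambda\beta^{p-1}=|\phi(S)|_q\ge c$. Hence
$$|\psi(x)|^{p-1}\le|x|/\lambda\le C\beta^{p-1}|x|.\tag{18}$$

(c) For $p=\infty$ the profiles coincide, and for $p<2$ the claim follows from Lemma C.1. Let $2<p<\infty$. Concavity of $\psi$ on $(0,\infty)$ and part (b) give
$$|\psi(x)|\le C\beta(1+|x|),\qquad\psi'(x)\le C\beta(1+1/|x|).$$
Under a coupling with $|S-G|_2\to0$, the variables $(\psi(S)-\psi(G))/\beta$ therefore tend to zero in probability and are bounded in $L^{2p}$. It follows that $\mathbb E|\psi(G)|^p=\beta^p(1+o(1))$.

The functions $|\psi|$ and $|\psi_G|$ are ordered pointwise, according to their parameters $\lambda$. Since $|x-y|^p\le|x^p-y^p|$ for $x,y\ge0$,
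$$\mathbb E|\psi(G)-\psi_G(G)|^p\le\big|\mathbb E|\psi(G)|^p-\beta^p\big|=o(1)\beta^p.$$

(d) The left side equals $\int_0^m\mathbb E\phi'(u+S)\,du$. By (F4), this is $\mathbb E\phi(m+G)+o(1)m$. It remains to show that $e=\phi-\phi_G$ satisfies $\mathbb Ee(m+G)=o(1)m$.

Fix $M\ge1$. For $|m|\le M$, Gaussian integration by parts and Lemma C.1 give
$$|\mathbb Ee(m+G)|=\Big|\int_0^m\mathbb E\big[(G-u)\,e(G)\exp(uG-u^2/2)\big]\,du\Big|\le C_M|m|\,|e(G)|_2=o(1)|m|.$$
For $|m|>M$, we use the bound $|e(x)|\le C(1+|x|)^\varsigma$, valid for some $\varsigma=\varsigma(p)<1$. For $p=\infty$ it holds because $e=0$. For $2<p<\infty$ it follows from (18), applied to both profiles. For $p<2$ it follows from $|\phi(x)|\le\lambda|x|^{p-1}$ and $\lambda\beta^p=\langle\psi(S),\phi(S)\rangle\le C$, again applied to both profiles.

Hence $|\mathbb Ee(m+G)|\le CM^{\varsigma-1}|m|$ for $|m|>M$. Letting $M\to\infty$ completes the proof. ∎
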